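\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\title{A characterization of the Bayes estimators of regression
coefficients that do not depend on the error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\maketitle
\begin{abstract}
For the linear model with spherically symmetric errors, unknown scale and
invariant quadratic loss, we find all priors whose Bayes estimator is the
same for every error density. Besides the known separable priors, which
are improper, there is exactly one further class, and it contains proper
priors. Each prior mean and covariance matrix gives exactly one such
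proper Bayes estimator. It is a ridge estimator with a data-dependent
ridge constant, and it is admissible under every spherically symmetric
error density. We also give necessary conditions and sufficient conditions
for simultaneous minimaxity.
\end{abstract}

\section{Introduction}
This paper asks when a Bayes estimator of regression coefficients can be
computed without knowing the error distribution. The model is
$Y=A\beta+\epsilon$, where $A$ is a known $N\times p$ matrix of rank
$p\ge1$ and $n=N-p\ge1$. The error has density
$\eta^{N/2}f(\eta\|\epsilon\|^2)$. Here $\eta=\sigma^{-2}$ is unknown, and
$f$ may be any nonnegative Borel function that makes this a probability
density. An estimate $d$ incurs the loss
\begin{equation}\label{loss}
\eta\,(d-\beta)'A'A(d-\beta).
\end{equation}

Most calculations are done in canonical form. Let $\hat\beta$ be the least
squares estimator, $\theta=(A'A)^{1/2}\beta$ and $X=(A'A)^{1/2}\hat\beta$.
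Let $Z\in\R^n$ be the residual vector in orthonormal coordinates, and
$S=\|Z\|^2$. The loss becomes $\eta\|\delta-\theta\|^2$ and the likelihood
becomes $\eta^{N/2}f(\eta\rho)$, where
\[
\rho=\|x-\theta\|^2+s,\qquad (x,s)\in\X=\R^p\times(0,\infty).
\]
A prior is a nonzero Borel measure $\Pi$ for $(\theta,\eta)$. With
$\Lambda=\eta^{N/2+1}\Pi$, its generalized Bayes estimator is
\[
\delta_f(x,s)=\frac{\int\theta f(\eta\rho)\,d\Lambda}{\int f(\eta\rho)\,d\Lambda}.
\]
This is defined where the integrals converge absolutely and the
denominator is positive. All priors are assumed to satisfy
\begin{equation}\label{finite}
\int(1+\|\theta\|)\,e^{-c\eta(1+\|\theta\|^2)}d\Lambda<\infty
\quad\text{for all }c>0.
\end{equation}
This says only that $\delta_f$ is defined for the normal densities
$f(t)\propto e^{-ct}$, and it holds for every proper prior. We call $\Pi$
\emph{robust} if there is one function $\delta$ on $\X$ such that, for
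every $f$, $\delta_f=\delta$ wherever $\delta_f$ is defined.

The standard examples are the \emph{separable} priors
$\Pi=\pi(d\theta)\,\eta^kd\eta$. Integrating out $\eta$ gives
\begin{equation}\label{separable}
\delta_f(x,s)=\frac{\int\theta\rho^{-\kappa}\pi(d\theta)}{\int\rho^{-\kappa}\pi(d\theta)},
\qquad \kappa=N/2+k+2 .
\end{equation}
This cancellation of $f$ appears in Zellner (1976), Osiewalski and Steel
(1993) and Maruyama (2003). Maruyama and Strawderman (2005, 2009) used it,
with $\pi$ a power of $\|\theta\|$, to construct estimators that are
generalized Bayes and minimax for all $f$ at once, subject to moment
conditions. The second of these papers is our starting point. Fourdrinier
and Strawderman (2010) treated other spherically symmetric $\pi$.
Fourdrinier, Marchand and Strawderman (2019) discuss the cancellation in
general, and point out that separable priors are necessarily improper.

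These results leave open whether separability is the only source of
robustness, and whether a proper prior with nondegenerate $\beta$ can be
robust. We answer both questions. Section 2 constructs a second class of
robust priors, carried by convex quadric regions. Section 3 proves that
there is no third class, with no assumption of smoothness, symmetry or
equivariance. Section 4 specializes to proper priors. For these,
robustness forces the Bayes estimator to be a ridge estimator, and the
prior mean and covariance matrix of $\beta$ can be prescribed freely.
Section 5 returns to minimaxity. Apart from priors that give least
squares, a robust prior with a minimax estimator must be separable. At a
critical value of $k$, and for $n\ge6p-10$, a smooth positive $\pi$ gives
minimaxity for all $f$ exactly when it is superharmonic.

\section{A second class of robust priors}
Let $L\subset\R^p$ be an affine subspace of dimension $r$, $0\le r\le p$.
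We identify its direction space isometrically with $\R^r$. Let $V$ be a
concave polynomial of degree at most two on $L$, with Hessian $-2C$, such
that $\Omega=\{\theta\in L:V(\theta)>0\}$ is not empty. Boundaries,
gradients and Lebesgue measure $d\theta$ are taken within $L$. For $r=0$,
Lebesgue measure is a unit mass.

For $u>0$, let $\Pi_u$ be the measure under which
\[
\theta\ \text{ has density }\ u^{-1}\{V(\theta)/u\}^{(N-r)/2}\ \text{ on }\Omega,
\qquad \eta=u/V(\theta).
\]
When $V$ is not constant there is a limiting case,
\[
\Pi_0=\frac{\varsigma(d\theta)}{\|\nabla V(\theta)\|}\;\eta^{-(N-r)/2-2}d\eta ,
\]
where $\varsigma$ is surface measure on $\partial\Omega$ (counting measure
if $r=1$). A \emph{quadric prior} is a prior of the form
\begin{equation}\label{quadric}
\Pi=\int_{[0,\infty)}\Pi_u\,H(du),
\end{equation}
where $H$ is $\sigma$-finite, and $H(\{0\})=0$ if $C=0$. If $H$ has a
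density $H'$, then $\Pi$ has the density
$\eta^{-(N-r)/2-1}H'(\eta V(\theta))$ on $\Omega\times(0,\infty)$. We write
$\Lambda_u=\eta^{N/2+1}\Pi_u$.

\begin{lemma}\label{min}
For $(x,s)\in\X$, the ratio $\rho/V$ attains its minimum
$\lambda=\lambda(x,s)>0$ over $\Omega$ at a unique point
$\delta_V=\delta_V(x,s)$. For $\theta\in L$,
\begin{equation}\label{split}
\rho=\lambda V(\theta)+Q(\theta-\delta_V),\qquad Q(h)=h'(I+\lambda C)h .
\end{equation}
\end{lemma}
\begin{proof}
Since $V$ lies below an affine function, $\rho/V$ tends to infinity at
$\partial\Omega$ and at infinity. So the minimum is attained and is
positive. The quadratic $\rho-\lambda V$ and its gradient vanish at a
minimizer, and its Hessian is $2(I+\lambda C)$. This gives \eqref{split},
and uniqueness follows.
\end{proof}

The next lemma exhibits a symmetry about $\delta_V$ that is shared by all
$f$.

\begin{lemma}\label{odd}
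Let $v=V(\delta_V)$. For every nonnegative Borel function $f$,
\begin{equation}\label{mass}
\int f(\eta\rho)\,d\Lambda_u=\frac1v\int_{\R^r}f(u\lambda+Q(w))\,dw .
\end{equation}
If $u>0$ or $C\ne0$, then also
\begin{equation}\label{mean}
\int(\theta-\delta_V)f(\eta\rho)\,d\Lambda_u=0
\end{equation}
whenever the integral converges absolutely. It does so if $u>0$ and
$f(t)=e^{-ct}$.
\end{lemma}
\begin{proof}
The case $r=0$ is immediate. Otherwise put $h=\theta-\delta_V$ and write
$V=v+2b'h-h'Ch$. The function
\[
J=V-\tfrac12h'\nabla V=v+b'h=\tfrac12(V+v+h'Ch)
\]
is positive on the closure of $\Omega$, and $J^2=vV+(b'h)^2+v\,h'Ch$.
Let $w=\eta^{1/2}h$. Since $\eta V=u$ under $\Lambda_u$, we have
\begin{equation}\label{w}
\eta\rho=u\lambda+Q(w),\qquad \frac hJ=\omega(w),\qquad
\frac1J=\frac{1-b'\omega(w)}{v},
\end{equation}
where $\omega(w)=w\,\{uv+(b'w)^2+v\,w'Cw\}^{-1/2}$ is an odd function.

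We show that $dw=J\,d\Lambda_u$. Let $u>0$. Then
$h\mapsto w=(u/V)^{1/2}h$ has Jacobian $u^{r/2}V^{-r/2-1}J$, which is $J$
times the density of $\Lambda_u$. Along each ray from $\delta_V$, $\|w\|$
increases strictly because $J>0$. It tends to infinity because $V$ either
reaches zero or grows at most linearly. Hence the map is a bijection onto
$\R^r$.

Now let $u=0$. Then $(\theta,\eta)\mapsto w$ is a bijection from
$\partial\Omega\times(0,\infty)$ onto the cone of directions in which a
ray from $\delta_V$ leaves $\Omega$, and
\[
dw=\tfrac12\eta^{r/2-1}d\eta\;\frac{-h'\nabla V}{\|\nabla V\|}\,\varsigma(d\theta)
=J\,d\Lambda_0 .
\]
If $C\ne0$, the cone contains $\{w'Cw>0\}$, whose complement is a null
set. If $C=0$, the cone is $\{b'w<0\}$, and $1-b'\omega$ vanishes almost
everywhere outside it.

In all cases the left side of \eqref{mass} is therefore
\[
\frac1v\int_{\R^r}\{1-b'\omega(w)\}f(u\lambda+Q(w))\,dw,
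\]
and averaging over $w$ and $-w$ gives \eqref{mass}. If $u>0$ or $C\neq0$,
the left side of \eqref{mean} is
$\int_{\R^r}\omega(w)f(u\lambda+Q(w))\,dw=0$. The last assertion follows
from $\|\omega(w)\|\le\|w\|/(uv)^{1/2}$.
\end{proof}

Integrating \eqref{mean} with respect to $H$ proves the following.

\begin{thm}\label{sufficient}
Every quadric prior is robust. Its Bayes estimator is $\delta_V$, whatever
$H$ and $f$ may be.
\end{thm}

For later use, we record that \eqref{mass} gives
\begin{equation}\label{Mu}
\int e^{-c\eta\rho}d\Lambda_u=a(x,s)\,c^{-r/2}e^{-uc\lambda},\qquad
a(x,s)=\frac1v\int_{\R^r}e^{-Q(w)}dw .
\end{equation}

Note: For $r=1$ and $V(\theta)=\theta$, the substitution in Lemma
\ref{odd} is the Cauchy--Schl\"omilch transformation, familiar from the
inverse Gaussian distribution. When $\Omega$ is an ellipsoid, the level
sets of $\lambda$ in the sample space are confocal ellipsoids, and Theorem
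\ref{sufficient} is a relative of the theorems of Newton and Ivory on the
attraction of ellipsoidal shells. A related statistical phenomenon occurs
in Chamberlain (2007). In a normal instrumental variables model, with a
different loss, a minimizer of a ratio of quadratic forms is Bayes for a
whole family of priors.

\section{Characterization of robust priors}
We now prove the converse, using normal densities only. In the three lemmas
below we assume that $\delta_f=\delta$ for all $f(t)\propto e^{-ct}$,
$c>0$. Put $g=\delta-x$ and $q=\|g\|^2+s$, and let
\[
M(x,s,c)=\int e^{-c\eta\rho}d\Lambda,\qquad\text{so that}\qquad
Mg=\int(\theta-x)e^{-c\eta\rho}d\Lambda .
\]
The exponent $c\eta\rho$ is the inner product of
$(\eta,\eta\theta,\eta\|\theta\|^2)$ with $c(\|x\|^2+s,-2x,1)$. The first
vector determines $(\theta,\eta)$, and the second ranges over an open
subset of $\R^{p+2}$. By \eqref{finite} and the standard properties of
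Laplace transforms, $M$ and $g$ are real analytic, we may differentiate
under the integral sign, and $M$ determines $\Lambda$. Differentiation
gives
\begin{equation}\label{basic}
\nabla M=-2\partial_s(Mg),\qquad
\dv(Mg)=-pM-2c\,\partial_cM+2s\,\partial_sM,
\end{equation}
where $\nabla$ and $\dv$ refer to $x$. Introduce the vector fields
\[
D_0=q\,\partial_s-c\,\partial_c,\qquad
D_i=\partial_{x_i}+2g_i\,\partial_s\quad(1\le i\le p).
\]
In this section the indices $i,j,l$ run from $1$ to $p$. Substituting the
first equation of \eqref{basic} into the second, we can write the pair as
\begin{equation}\label{logM}
D_i\log M=-2\partial_sg_i,\qquad
D_0\log M=\tfrac12(p+\dv g)-g'\partial_sg .
\end{equation}

\begin{lemma}\label{dichotomy}
If $\Pi$ is not separable, then $D_0,D_1,\dots,D_p$ commute.
\end{lemma}
\begin{proof}
Let $K=c\,\partial_c\log M$. The operator $c\,\partial_c$ commutes with
all the fields, and the right sides of \eqref{logM} do not involve $c$.
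Hence $D_0K=D_iK=0$.

Suppose that $\partial_sK\equiv0$. These equations then show that $K$ is a
constant $-\kappa$, so $M(x,s,tc)=t^{-\kappa}M(x,s,c)$ for $t>0$. Since
$M$ determines $\Lambda$, the measure $\eta^{-\kappa}\Lambda$ is invariant
under $\eta\mapsto t\eta$. It is finite on compact sets. By uniqueness of
Haar measure it has the form $\pi(d\theta)\,d\eta/\eta$, and $\Pi$ is
separable.

So if $\Pi$ is not separable, the analytic function $\partial_sK$ is
nonzero on a dense set. The commutators
\begin{equation}\label{commutators}
[D_i,D_j]=2(D_ig_j-D_jg_i)\,\partial_s,\qquad
[D_i,D_0]=(D_iq-2q\,\partial_sg_i)\,\partial_s
\end{equation}
annihilate $K$. Their coefficients therefore vanish on a dense set, and
hence everywhere.
\end{proof}

Commutativity is very restrictive. The next proof combines a Riccati
equation with a Bochner-type identity, devices familiar from differential
geometry and in particular from the study of isoparametric hypersurfaces.

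\begin{lemma}\label{rigid}
Suppose that the fields commute, and let $B_{ij}=D_i\delta_j$. Then $B$ is
symmetric and
\begin{equation}\label{system}
D_iq=2(Bg)_i,\qquad D_0\delta=Bg,\qquad D_iB=0,\qquad D_0B=B^2-B .
\end{equation}
\end{lemma}
\begin{proof}
We have $D_ig_j=(B-I)_{ij}$, so $B$ is symmetric by \eqref{commutators}.
Also $D_iq=2\sum_jg_jD_ig_j+2g_i=2(Bg)_i$. The second commutator now gives
$D_0\delta=q\,\partial_sg=Bg$.

By \eqref{logM}, together with $D_iq=2q\,\partial_sg_i$ and
$D_0\log q=1+2g'\partial_sg$,
\[
D_i\log(qM)=0,\qquad
D_0\log(qM)=1+\tfrac12(p+\dv g+2g'\partial_sg)=1+\tfrac12\tr B .
\]
Applying $D_i$ to the second equation yields $D_i\tr B=0$.

The array $T_{ijl}=D_iB_{jl}=D_iD_j\delta_l$ is symmetric in $(i,j)$ and
in $(j,l)$, and hence in all three indices. In particular
$\sum_iT_{iil}=D_l\tr B=0$. Next,
\begin{equation}\label{riccati}
D_0B_{ij}=D_i(Bg)_j=\sum_lT_{ijl}\,g_l+(B^2-B)_{ij}.
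\end{equation}
Taking the trace gives $D_0\tr B=\tr B^2-\tr B$, and applying $D_l$ then
gives $D_l\tr B^2=0$. Finally,
$\sum_lD_lD_lB_{ij}=\sum_lD_lD_iB_{lj}=D_i\sum_lT_{llj}=0$. Therefore
\[
0=\tfrac12\sum_lD_lD_l\tr B^2=\sum_{i,j,l}T_{ijl}^2 .
\]
Thus $T=0$, and \eqref{riccati} reduces to the last equation of
\eqref{system}.
\end{proof}

We can now integrate \eqref{system}.

\begin{lemma}\label{integrate}
Suppose that the fields commute. Then $\delta=\delta_V$ for some $L$ and
$V$ as in Section 2. The corresponding minimum $\lambda$ satisfies
$D_i\lambda=0$ and $D_0\lambda=\lambda$.
\end{lemma}
\begin{proof}
The fields $q\,\partial_s,D_1,\dots,D_p$ form a commuting frame on the
convex set $\X$. The one-form $(ds-2g'dx)/q$ takes the constant values
$1,0,\dots,0$ on this frame, so it is closed. It therefore equals
$d\log\lambda$ for a positive function $\lambda$ on $\X$, and
$D_i\lambda=0$, $D_0\lambda=\lambda$. We shall use repeatedly the fact
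that a function on $\X$ annihilated by all the fields is constant.

By \eqref{system}, $dB=(B^2-B)\,d\log\lambda$. Rotate the coordinates so
that $B$ is diagonal at one point. By uniqueness for this differential
equation along paths, $B$ is diagonal everywhere, and each $B_{jj}$
vanishes either nowhere or everywhere. Number the coordinates so that the
first alternative holds exactly for $j\le r$.

For $j>r$, all the fields annihilate $\delta_j$, so it is a constant
$\zeta_j$. Let $L=\{\theta:\theta_j=\zeta_j\text{ for }j>r\}$. For
$j\le r$, \eqref{system} shows that all the fields annihilate
\[
\gamma_j=\frac{1/B_{jj}-1}{\lambda},\qquad\text{and then also}\qquad
\alpha_j=\frac{(1+\lambda\gamma_j)\delta_j-x_j}{\lambda}.
\]
So these are constants, $1+\lambda\gamma_j$ never vanishes, and
\begin{equation}\label{normal-eq}
\delta_j=\frac{x_j+\lambda\alpha_j}{1+\lambda\gamma_j},\qquad
g_j=\lambda(\alpha_j-\gamma_j\delta_j)\qquad(j\le r).
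\end{equation}
On $L$ define
$V(\theta)=v_0+\sum_{j\le r}(2\alpha_j\theta_j-\gamma_j\theta_j^2)$. By
\eqref{system} and \eqref{normal-eq}, $D_i$ sends both $q/\lambda$ and
$V(\delta)$ to $2(Bg)_i/\lambda$, and $D_0$ sends both to $2g'Bg/\lambda$.
We may therefore choose $v_0$ so that
\begin{equation}\label{qV}
q=\lambda V(\delta)\quad\text{on }\X.
\end{equation}

To see that $V$ is concave, take $x^0\in L$ with
$x^0_j=\alpha_j/\gamma_j$ whenever $\gamma_j\ne0$. Put
$\alpha_*=\sum_{j:\gamma_j=0}\alpha_j^2$. At $(x^0,s)$, equations
\eqref{normal-eq} and \eqref{qV} give
\[
s=\lambda V(x^0)+\lambda^2\alpha_* .
\]
If $\alpha_*=0$, this forces $V(x^0)>0$. If $\alpha_*>0$, we choose the
remaining coordinates of $x^0$ so that $V(x^0)>0$. In both cases
$\lambda(x^0,s)$ takes every positive value as $s$ varies. Since
$1+\lambda\gamma_j$ never vanishes, $\gamma_j\ge0$.

It follows that $\rho-\lambda V$ is strictly convex on $L$. By
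\eqref{normal-eq} and \eqref{qV}, it vanishes at $\delta$ together with
its gradient, and $V(\delta)>0$. Hence $\delta=\delta_V$ and
$\lambda=\min_\Omega\rho/V$.
\end{proof}

Recovering the prior from the estimator completes the classification.

\begin{thm}\label{main}
For a prior $\Pi$ satisfying \eqref{finite}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Pi$ is robust.
\item $\delta_f$ is the same for all $f(t)\propto e^{-ct}$, $c>0$.
\item $\Pi$ is a separable prior or a quadric prior.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{separable} and Theorem \ref{sufficient}, (iii) implies (i).
Clearly (i) implies (ii). Assume (ii), and suppose that $\Pi$ is not
separable. By Lemmas \ref{dichotomy} and \ref{integrate},
$\delta=\delta_V$ for some $L$ and $V$.

By Lemma \ref{odd}, the prior $\Pi_1$ built from $L$ and $V$ satisfies
\eqref{finite} and has the same estimator. So its transform $M_1$ also
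satisfies \eqref{logM}, and all the fields annihilate $M/M_1$. They also
annihilate $t=c\lambda$. In the coordinates
$(x,s,t)\in\X\times(0,\infty)$ they therefore span the directions of
$(x,s)$, and $M/M_1$ is a function of $t$ alone. By \eqref{Mu},
\begin{equation}\label{Psi}
M(x,s,c)=a(x,s)\,c^{-r/2}\,\Psi(c\lambda)
\end{equation}
for a positive continuous function $\Psi$ on $(0,\infty)$.

Fix $x\in\Omega$. Setting $\theta=x$ in \eqref{split} gives
$\|x-\delta\|^2\le s$ and $\lambda\le s/V(x)$, while \eqref{qV} gives
$\lambda\ge s/V(\delta)$. As $s\to0$, it follows that $\delta\to x$,
$\lambda/s\to1/V(x)$, and $a(x,s)$ tends to some $a_0\in(0,\infty)$.
Taking $s=tV(x)/c$ in \eqref{Psi}, we obtain
\[
a_0\Psi(t)=\lim_{c\to\infty}c^{r/2}
\int e^{-c\eta\|x-\theta\|^2}e^{-t\eta V(x)}d\Lambda .
\]
Thus $\Psi$ is a pointwise limit of completely monotone functions, and so
is itself completely monotone. By Bernstein's theorem,
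$\Psi(t)=\int_{[0,\infty)}e^{-ut}H(du)$ for a measure $H$.

If $V$ is constant, then $a$ is constant and $M\to0$ as $s\to\infty$, so
$H(\{0\})=0$. Hence $\int\Lambda_uH(du)$ is defined in every case. By
\eqref{Mu} and \eqref{Psi} it has the transform $M$, so it equals
$\Lambda$.

It remains to exclude an atom at zero when $C=0$ and $V$ is not constant.
By \eqref{mean}, the components with $u>0$ contribute nothing to the left
side of
\[
\int(\theta-\delta)e^{-\eta\rho}d\Lambda=0 .
\]
The measure $\Lambda_0$ is carried by the hyperplane $\{V=0\}$ of $L$,
which does not contain $\delta$. Its contribution would be nonzero, so
$H(\{0\})=0$.
\end{proof}

Note: As in Maruyama and Strawderman (2009), $f$ is not standardized to
have unit variance. For improper priors this convention matters. For
example, $\{\pi_1(\theta)+\eta\,\pi_2(\theta)\}\eta^{-2}$ gives a single
estimator for all $f$ with unit variance. The next section shows that for
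proper priors the convention makes no difference.

\section{Proper Bayes estimators and ridge regression}
In this section we return to the original coordinates. Given
$\beta_0\in\R^p$ and a nonnegative definite matrix $\Sigma$, define
\begin{equation}\label{ridge}
\tilde\beta=\beta_0+\Sigma A'(A\Sigma A'+\hat\sigma^2I_N)^{-1}(Y-A\beta_0),
\end{equation}
where $\hat\sigma^2>0$ solves
\begin{equation}\label{root}
(Y-A\beta_0)'(A\Sigma A'+\hat\sigma^2I_N)^{-1}(Y-A\beta_0)=N+2 .
\end{equation}
When $S>0$, the left side decreases strictly from $\infty$ to $0$, so the
root exists and is unique. For $\beta_0=0$ and nonsingular $\Sigma$,
\[
\tilde\beta=(A'A+\hat\sigma^2\Sigma^{-1})^{-1}A'Y
\]
is a ridge estimator in the sense of Hoerl and Kennard (1970). Moment
equations of the type \eqref{root} were used by Fay and Herriot (1979) and
Paule and Mandel (1982). So $\tilde\beta$ has the appearance of a plug-in
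approximation to a Bayes rule. It is in fact exactly Bayes, under every
error density.

\begin{thm}\label{proper}
For a probability measure $\Pi$, the following are equivalent.
\begin{enumerate}[(i)]
\item The Bayes estimator is the same for all mixtures of at most two
spherical normal densities with
$\operatorname{Cov}(\epsilon)=\sigma^2I_N$.
\item $\Pi$ is robust.
\item For some $\beta_0$ and some $p\times r$ matrix $\Gamma$ of rank $r$,
$0\le r\le p$,
\[
\beta=\beta_0+\Gamma U,\qquad \sigma^2=\tau\,(1-\|U\|^2).
\]
Here $U$ has density proportional to $(1-\|U\|^2)^{(N-r)/2}$ on the unit
ball of $\R^r$, and $\tau$ is an arbitrary positive random variable
independent of $U$.
\end{enumerate}
When these hold, the Bayes estimator is \eqref{ridge}, where $\beta_0$ and
$\Sigma=\Gamma\Gamma'/(N+2)$ are the prior mean and covariance matrix of
$\beta$.
\end{thm}
\begin{proof}
Clearly (ii) implies (i). Assume (i), with common estimator $\delta$, and
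fix $(x,s)$. For $v>0$ let
\[
m(v)=\int(\theta-\delta)\,v^{-N/2}e^{-\eta\rho/(2v)}d\Lambda .
\]
Then $m(1)=0$. For $v_1<1<v_2$, mixing the variances $v_1$ and $v_2$ so
that their mean is one gives $(v_2-1)m(v_1)+(1-v_1)m(v_2)=0$. Hence
$m(v)=(v-1)m_*$ for a fixed vector $m_*$. Now
\[
\eta^{N/2+1}v^{-N/2}e^{-\eta\rho/(2v)}\le \text{const}\cdot v\,\rho^{-N/2-1},
\]
and $\|\theta-\delta\|\rho^{-N/2-1}$ is bounded in $\theta$. Since $\Pi$
is finite, $m(v)\to0$ as $v\to0$. So $m_*=0$, and (ii) follows from
Theorem \ref{main}.

Separable priors, including $\Pi_0$, have infinite mass. By Theorem
\ref{main}, (ii) therefore holds if and only if $\Pi$ is a mixture
\eqref{quadric} over $u>0$, in which case
$\int_\Omega V^{(N-r)/2}d\theta$ must be finite. If $C$ has a nonzero null
vector, then $V$ is nondecreasing along it or along its negative. In that
case $V$ is bounded away from zero on a half-infinite cylinder, and the
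integral diverges. So $C$ is positive definite, or $r=0$. After
multiplying $V$ by a constant, we have $V=1-\|U\|^2$ in suitable affine
coordinates $U$ on $L$. With $\tau=1/u$, these mixtures are exactly the
priors in (iii).

For $r\ge1$, $U$ is spherically symmetric and $\|U\|^2$ has the
$\text{Beta}(r/2,(N-r)/2+1)$ distribution. Hence
$\operatorname{Cov}(U)=I_r/(N+2)$. Put $y_0=Y-A\beta_0$. By Lemma
\ref{min}, the estimate of $U$ minimizes
$\|y_0-A\Gamma U\|^2+\lambda\|U\|^2$, and the minimum value is $\lambda$.
With $W=A\Gamma\Gamma'A'+\lambda I_N$, the minimizer is
$\Gamma'A'W^{-1}y_0$ and the minimum is $\lambda\,y_0'W^{-1}y_0$. Setting
$\hat\sigma^2=\lambda/(N+2)$ gives \eqref{ridge} and \eqref{root}. For
$r=0$, the estimator is $\beta_0$.
\end{proof}

\begin{corollary}\label{admissible}
For every $\beta_0$ and $\Sigma$, the estimator $\tilde\beta$ is
admissible among all estimators under every $f$. This remains true when
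$A'A$ in \eqref{loss} is replaced by any nonnegative definite matrix $G$.
\end{corollary}
\begin{proof}
Take $\tau$ with a positive density on $(0,\infty)$ and
$E\tau^{-1}<\infty$. Since $N>r$, the prior mean of $\eta$ is finite. Both
$\beta$ and $\tilde\beta$ are bounded, so the Bayes risk of $\tilde\beta$
is finite. The function $m_f(y)=\int f(\eta\rho)\,d\Lambda$ is positive
when $s>0$. It is finite almost everywhere, because its integral over
$\R^N$ is $E\eta$. By Theorem \ref{proper}, the Bayes risk of any
estimator $d$ exceeds that of $\tilde\beta$ by
\[
\int(d-\tilde\beta)'G(d-\tilde\beta)\,m_f(y)\,dy .
\]
If the risk of $d$ is nowhere larger than that of $\tilde\beta$, then
$Gd=G\tilde\beta$ almost everywhere, and the two risk functions coincide.
\end{proof}

Note: The priors in Theorem \ref{proper} involve the design only through
$N$, and Corollary \ref{admissible} needs no moment or smoothness
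condition on $f$. For comparison, Maruyama and Strawderman (2020) prove
admissibility of certain estimators \eqref{separable} within the
equivariant class, for smooth positive $f$ satisfying tail conditions.
Maruyama and Strawderman (2021, 2023) prove admissibility among all
estimators for classes of generalized Bayes rules under normal errors.
Many of their estimators are minimax, which $\tilde\beta$ is not. The next
section shows that this cannot be avoided with a robust proper prior.

\section{Minimaxity}
From now on $p\ge3$ and $f$ has a finite second moment, so that $X$ is
minimax with constant risk.

\begin{corollary}\label{only-separable}
If the estimator of a robust prior is minimax for at least one $f$, then
either the prior is separable or the estimator is $X$. In both cases the
prior is improper.
\end{corollary}
\begin{proof}
By Theorem \ref{main}, it suffices to consider a quadric prior. Its
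estimator takes values in $\Omega$. At any $\theta$ outside the closure of
$\Omega$, the risk tends to infinity as $\eta\to\infty$. Minimaxity
therefore forces $L=\R^p$ and $V\ge0$ on $\R^p$. A concave function with
this property is constant. So $\delta_V=X$, and the prior is flat in
$\theta$.
\end{proof}

It remains to study $\Pi=\pi(d\theta)\eta^kd\eta$. We assume that
$\nu=n+2k+2>0$, and note that $\kappa=(p+\nu)/2+1$. Here $M$ is
proportional to $c^{-\kappa}\int\rho^{-\kappa}\pi(d\theta)$. Define
\[
\xi=-\dv(Mg)/M,\qquad \chi=s\nabla M/M-\nu g .
\]

We use the risk identities of Kubokawa and Srivastava (2001) in the
following form. The difference $\|\delta-\theta\|^2-\|X-\theta\|^2$ is the
inner product of $(X-\theta,Z)$ with the field $(2g,\|g\|^2z/s)$ on
$\R^N$. This field has divergence
\[
\Delta=2\dv g+(n-2)\|g\|^2/s+4g'\partial_sg .
\]
By the divergence theorem, the expected difference given $\|\epsilon\|=R$
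is a positive multiple of the integral of $\Delta$ over the ball of radius
$R$ about $(\theta,0)$. This is valid whenever $\Delta$ and $\|g\|^2/s$
are bounded on the ball, since the field is then $O(\|z\|)$ near $z=0$.

From \eqref{basic} we get $-2s\,\partial_sM/M=\nu+2+\xi$ and
$2s\,\partial_sg=(2+\xi)g-\chi$. Also
$\dv g=-\xi-g'(\chi+\nu g)/s$. Therefore
\begin{equation}\label{Delta}
s\Delta=-2\xi\,(s-\|g\|^2)-4g'\chi-(2\nu-n-2)\|g\|^2 .
\end{equation}

\begin{lemma}\label{pole}
Let $\pi$ have density $\|\theta-\zeta\|^{2-p}$, and put
$w=\|x-\zeta\|^2/s$. Then $\xi$ is a positive decreasing function of $w$,
and
\[
(1+w)\xi\le p-2,\qquad \|\chi\|^2=sw\xi^2,\qquad
\frac{\|g\|^2}{s}\le\min\Bigl\{w,\frac{(p-2)^2}{\nu^2w}\Bigr\}.
\]
Moreover $w^{1/2}\xi$ is decreasing for $w\ge w_0=(p-1)/(\nu+1)$.
\end{lemma}
\begin{proof}
Take $\zeta=0$, and let
$I_j(w)=\int_0^1t^{p/2-2+j}(1+wt)^{1-\kappa}dt$. Writing $\pi$ as a scale
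mixture of normal densities (the case $a=-2$, $b=0$, $e=k-1$ of Maruyama
and Strawderman (2009)) gives
\[
M\propto s^{1-\kappa}I_0(w),\qquad g=-\phi(w)x/w,\qquad \phi=wI_1/I_0\le w .
\]
Integrating the $t$-derivatives of $t^{p/2}(1+wt)^{1-\kappa}$ and of
$t^{p/2-1}(1+wt)^{2-\kappa}$ over $(0,1)$ gives, respectively,
\[
\xi=2(1+w)^{1-\kappa}/I_0,\qquad (1+w)\xi=p-2-\nu\phi .
\]
The bounds on $\xi$ and $g$ follow. By homogeneity,
$x'\nabla M+2s\,\partial_sM=-(p+\nu)M$. Hence
\[
x'\nabla M/M=2w\,(\log I_0)'=\xi-(p-2)=-w\xi-\nu\phi .
\]
Since $\nabla M$ is parallel to $x$, this gives $\chi=-\xi x$. It also
gives
\[
2w\,(\log\xi)'=\frac{\nu\phi-(\nu+2)w}{1+w}.
\]
The right side is negative because $\phi\le w$. It is at most $-1$ for
$w\ge w_0$ because $\nu\phi\le p-2$.
\end{proof}

\begin{thm}\label{minimax}
Let $\delta$ be the estimator \eqref{separable}, with $\nu=n+2k+2>0$.
\begin{enumerate}[(i)]
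\item Suppose that $\pi$ has a superharmonic density on $\R^p$. Then
$\delta$ is minimax for every $f$ if
\[
\nu\ge\frac{n+2}{2}+p-2\qquad\text{or}\qquad
\nu\ge\max\Bigl\{\frac{n+2}{2},\,3p-4\Bigr\}.
\]
\item Suppose that $\delta$ is minimax for every $f$. Then
$\pi^{(n+2)/(2\nu)}$ is superharmonic on every open set where $\pi$ has a
positive $C^2$ density.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By the Riesz decomposition, the density is a nonnegative constant plus
a mixture of the functions $\|\theta-\zeta\|^{2-p}$. Its spherical means
are bounded at infinity, so \eqref{finite} holds. The quantities $M$,
$M\xi$, $Mg$ and $M\chi$ are linear in $\pi$. At a fixed $(x,s)$, the
triple $(\xi,g,\chi)$ is therefore an average $\langle\cdot\rangle$ of the
triples $(\xi_\zeta,g_\zeta,\chi_\zeta)$ of Lemma \ref{pole}, with respect
to a probability measure. The constant term contributes $(0,0,0)$, and we
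assign it $w=\infty$. In particular $\xi$, $\|g\|^2/s$, $\|\chi\|^2/s$ and
$\Delta$ are bounded. It suffices to show that $\Delta\le0$.

The Cauchy--Schwarz inequality gives
$\|\chi\|^2\le s\,\xi\,\langle w\xi_\zeta\rangle$, and so
$4|g'\chi|\le2s\xi+2\langle w\xi_\zeta\rangle\|g\|^2$. By \eqref{Delta},
\[
s\Delta\le\{2\langle(1+w)\xi_\zeta\rangle-(2\nu-n-2)\}\|g\|^2 .
\]
By Lemma \ref{pole}, this is nonpositive under the first condition.

Under the second condition, $(p-2)/\nu\le w_0\le1/3$. Put
$t=\max(w,w_0)^{1/2}$. Lemma \ref{pole} gives
$\|g_\zeta\|\le s^{1/2}w_0/t$ and $\|\chi_\zeta\|\le s^{1/2}t\xi_\zeta$.
Both $1/t$ and $t\xi_\zeta$, taken as zero at $w=\infty$, are
nonincreasing in $w$. Chebyshev's covariance inequality yields
\[
|g'\chi|\le sw_0\langle1/t\rangle\langle t\xi_\zeta\rangle\le sw_0\,\xi .
\]
Also $\|g\|^2\le sw_0$. Hence $\Delta\le-2\xi(1-3w_0)\le0$.

(ii) Let $\theta_0$ lie in such an open set. Write $\pi=\pi_1+\pi_2$,
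where $\pi_1$ has a compactly supported $C^2$ density and $\pi_2$ vanishes
near $\theta_0$. Normalize $M$ to be $\int\rho^{-\kappa}\pi(d\theta)$. For
$x$ near $\theta_0$, the contributions of $\pi_2$ to $M$, $\nabla M$, $Mg$
and $\dv(Mg)$ stay bounded as $s\to0$. After integration by parts, the
contributions of $\pi_1$ are
\[
\int\rho^{-\kappa}\pi_1,\quad\int\rho^{-\kappa}\nabla\pi_1,\quad
\frac{\int\rho^{1-\kappa}\nabla\pi_1}{p+\nu},\quad
\frac{\int\rho^{1-\kappa}\nabla^2\pi_1}{p+\nu},
\]
where $\nabla^2$ is the Laplacian. After normalization both kernels are
approximate identities. Their masses satisfy
\[
\frac{1}{p+\nu}\int\rho^{1-\kappa}d\theta
=\frac s\nu\int\rho^{-\kappa}d\theta\propto s^{-\nu/2}\to\infty .
\]
So, uniformly for $x$ near $\theta_0$,
\[
\nu g/s\to\nabla\pi/\pi,\qquad\chi/s\to0,\qquad\nu\xi/s\to-\nabla^2\pi/\pi .
\]
With $\gamma=(n+2)/(2\nu)$, \eqref{Delta} gives
\[
\frac{\nu\Delta}{2s}\to\frac{\nabla^2\pi}{\pi}+(\gamma-1)\frac{\|\nabla\pi\|^2}{\pi^2}
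=\frac{\nabla^2(\pi^\gamma)}{\gamma\pi^\gamma}.
\]
If the limit were positive at $\theta_0$, then $\Delta$ would be positive
almost everywhere on a small ball about $(\theta_0,0)$. For $f$ with
bounded support and small $\sigma$, the risk of $\delta$ at $\theta_0$
would then exceed that of $X$.
\end{proof}

The two parts meet at $\nu=(n+2)/2$.

\begin{corollary}
Let $n\ge6p-10$ and $k=-(n+2)/4$, and let $\pi$ be a positive $C^2$
density for which \eqref{finite} holds. The estimator \eqref{separable} is
minimax for every $f$ if and only if $\pi$ is superharmonic.
\end{corollary}

Note: The link between superharmonic priors and minimaxity is due to Stein
(1981), for normal errors with known variance. In the present model,
Fourdrinier and Strawderman (2010) assume that $\pi$ is also spherically
symmetric with a nondecreasing Laplacian. The critical value $k=-(n+2)/4$
corresponds to the boundary $e=-n/4-3/2$, $a=-2$ in Section 4 of Maruyama
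and Strawderman (2009). For larger $k$, Theorem \ref{minimax} leaves a gap
between its necessary and its sufficient conditions, which we do not
close. The power priors that give their non-monotone shrinkage functions
are not superharmonic, and lie in this gap.

\section*{References}
\begin{description}
\item Chamberlain, G. (2007). Decision theory applied to an instrumental
variables model. \emph{Econometrica} 75, 609--652.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small
places: an application of James--Stein procedures to census data.
\emph{J. Amer. Statist. Assoc.} 74, 269--277.
\item Fourdrinier, D., Marchand, \'E. and Strawderman, W. E. (2019). On
efficient prediction and predictive density estimation for normal and
spherically symmetric models. \emph{J. Multivariate Anal.} 173, 18--25.
arXiv:1807.04711.
\item Fourdrinier, D. and Strawderman, W. E. (2010). Robust generalized
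Bayes minimax estimators of location vectors for spherically symmetric
distributions with unknown scale. \emph{IMS Collections} 6, 249--262.
\item Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased
estimation for nonorthogonal problems. \emph{Technometrics} 12, 55--67.
\item Kubokawa, T. and Srivastava, M. S. (2001). Robust improvement in
estimation of a mean matrix in an elliptically contoured distribution.
\emph{J. Multivariate Anal.} 76, 138--152.
\item Maruyama, Y. (2003). A robust generalized Bayes estimator improving
on the James--Stein estimator for spherically symmetric distributions.
\emph{Statist. Decisions} 21, 69--77.
\item Maruyama, Y. and Strawderman, W. E. (2005). A new class of
generalized Bayes minimax ridge regression estimators.
\emph{Ann. Statist.} 33, 1753--1770.
\item Maruyama, Y. and Strawderman, W. E. (2009). An extended class of
minimax generalized Bayes estimators of regression coefficients.
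\emph{J. Multivariate Anal.} 100, 2155--2166. arXiv:0803.1276.
\item Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes
equivariant estimation of location vectors for spherically symmetric
distributions with unknown scale. \emph{Ann. Statist.} 48, 1052--1071.
\item Maruyama, Y. and Strawderman, W. E. (2021). Admissible estimators of
a multivariate normal mean vector when the scale is unknown.
\emph{Biometrika} 108, 997--1003.
\item Maruyama, Y. and Strawderman, W. E. (2023). On admissible estimation
of a mean vector when the scale is unknown. \emph{Bernoulli} 29, 153--180.
\item Osiewalski, J. and Steel, M. F. J. (1993). Robust Bayesian inference
in elliptical regression models. \emph{J. Econometrics} 57, 345--363.
\item Paule, R. C. and Mandel, J. (1982). Consensus values and weighting
factors. \emph{J. Res. Nat. Bur. Standards} 87, 377--385.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal
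distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Zellner, A. (1976). Bayesian and non-Bayesian analysis of the
regression model with multivariate Student-$t$ error terms.
\emph{J. Amer. Statist. Assoc.} 71, 400--405.
\end{description}
\end{document}
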